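# How Long Fictitious Play Can Avoid Equilibrium Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fictitious play converges in every constant-sum game, but Brandt, Fischer, and Harrenstein showed that exponentially many rounds can pass before any equilibrium action is played. We determine the worst case of this delay for symmetric constant-sum games, up to a constant factor in the exponent, and find that it is superexponential. For games encoded with $L$ bits it is $2^{\Theta(L^{3/2})}$, and the lower bound involves no ties after the first round. For win-lose-tie games with $n$ actions it is $2^{\Theta(n^2\log n)}$. The previous lower bounds were $2^{\Omega(L)}$ and $2^{\Omega(n)}$. In symmetric win-lose-tie games, a long delay necessarily depends on how ties are broken. With payoffs in $\{-2,\dots,2\}$, however, every learning sequence that starts with non-equilibrium actions can have delay $2^{\Omega(n\log n)}$.

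## 1 Introduction

If a learning process is to explain equilibrium play, it should at least lead the players to try an action that occurs in some equilibrium. The best known such process is Brown's *fictitious play (FP)* [6], in which each player repeatedly responds optimally to the opponent's past actions. In constant-sum games FP converges [13], so an equilibrium action is eventually played. We call the number of rounds before this happens the *delay*.

Brandt, Fischer, and Harrenstein [5] proved two lower bounds on the delay in symmetric constant-sum games. The first is $2^{\Omega(L)}$ for games of size $L$, and requires only a bad initial action. The second is $2^{\Omega(n)}$ for games with $n$ actions and payoffs in $\{-1,0,1\}$, and also requires bad tie-breaking. They asked whether the second result can be strengthened to match the first.

In this paper we raise the two bounds to $2^{\Omega(L^{3/2})}$ and $2^{\Omega(n^2\log n)}$, each under the same assumption on ties as before, and show that both are optimal. In particular, the delay is not bounded by $2^{O(L)}$, even in win-lose-tie games. We also show that the assumption on ties cannot be dropped for symmetric games with three payoff values, but can with five.

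## 2 Related Work

Most work on the speed of FP concerns the duality gap after $t$ rounds of a fixed game. Shapiro [14] derived the bound $O(t^{-1/(2n-2)})$ for $n\times n$ games from the proof of Robinson [13], and our upper bound uses their induction. The rate $O(t^{-1/2})$ holds, under conditions on tie-breaking, for diagonal games [1] and generalized Rock-Paper-Scissors [10].

Daskalakis and Pan [7] obtained the rate $\Omega(t^{-1/n})$ for the identity matrix with adversarial tie-breaking. Without ties, Wang [16] obtained $\Omega(t^{-1/3})$, and Abernethy, Lazarsfeld, and Wibisono [2] obtained $\Theta(t^{-1/k})$ with $(k+1)^2-5$ actions. From these papers we take the idea of repeatedly running and resetting a subgame. From [2, 16] we also take the use of an initial action to set the scores and encode a priority order. Rates of this kind do not bound the delay from below: in the identity game, every action is an equilibrium action. Moreover, the games of [2] have $\Theta(k^4)$ entries, whereas Theorem 1 needs $k$ nested subgames within $O(k^2)$ bits.

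For potential games, Panageas et al. [12] and Anagnostides et al. [4] proved strong lower bounds on the time needed to reach an equilibrium. Our results for constant payoffs use the ill-conditioned matrices of Alon and Vũ [3], which Hansen et al. [9] applied to matrix games. Our description of games by affine forms is a discrete version of the Hamiltonian view of FP [11].

## 3 Preliminaries

A *symmetric constant-sum game* is given by a skew-symmetric matrix $P\in\mathbb Q^{n\times n}$. It is a *win-lose-tie game* if all entries lie in $\{-1,0,1\}$. Its *size* $L\ge n^2$ is the sum of $1+\lceil\log_2(|a|+1)\rceil+\lceil\log_2(b+1)\rceil$ over its entries $a/b$ in lowest terms. A probability vector $s$ is an equilibrium strategy if and only if $Ps\le0$. An *equilibrium action* is an action in the support of such a strategy.

Let $x$ and $y$ count the actions played so far by players 1 and 2. In each round of a *learning sequence*, player 1 chooses a maximal component of $Py$ and player 2 a maximal component of $Px$. The first round is thus arbitrary. The *delay* is the number of rounds completed before either player chooses an equilibrium action.

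If both players always choose the same action, we call the components of $Px$ *scores* and their maximum the *height*. Playing an action leaves its own score unchanged, so the height never decreases.

As in [5], we place the equilibria on additional actions, which we call *guards*.

**Lemma 1.** *Let $A$ be skew-symmetric, and let $G$ be a matrix such that $x\ge0$ and $Gx\le0$ imply $x=0$. Then the equilibrium actions of*
$$P=\begin{pmatrix}A&-G^{\mathsf T}\\G&0\end{pmatrix}$$
*are exactly the actions corresponding to the rows of $G$.*

*Proof.* An equilibrium strategy $(x,s)$ satisfies $Gx\le0$, so $x=0$. Conversely, the minimax theorem yields a probability vector $s$ with $G^{\mathsf T}s>0$. After a perturbation $s$ has full support, and $(0,s)$ is an equilibrium strategy. □

We specify games by means of variables and a skew-symmetric matrix $J$ indexed by them. A *state* assigns a value to each variable, and a *form* is an affine function of the state. *Playing* a form $\varphi$ adds the vector $D\varphi=J\nabla\varphi$ to the state. This changes a form $\psi$ by $\langle\psi,\varphi\rangle=\nabla\psi^{\mathsf T}J\nabla\varphi$. A list of forms therefore defines a skew-symmetric payoff matrix, and the scores are the values of the forms minus their initial values.

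The matrix $J$ will be block diagonal, with two kinds of blocks.

- In a *pair* $(q,q^*)$, playing $q^*$ adds $1$ to $q$, and playing $q$ subtracts $1$ from $q^*$.
- In a *ring* $c_1,\dots,c_r$ of *scale* $\kappa\in\mathbb N$, playing $c_i$ adds $\rho=\kappa^{-2}$ to $c_{i+1}$ and subtracts $\rho$ from $c_{i-1}$. Indices are cyclic, and $\sum_i c_i$ never changes.

The *height* of a list of forms is their largest value. *Ordered play* always chooses the last form in the list that attains the height. We use the same symbol for a form and its current value.

## 4 Results

We treat arbitrary payoffs first, then win-lose-tie games, and finally the role of ties when payoffs are constant.

### 4.1 Symmetric Constant-Sum Games

**Theorem 1.** *In symmetric constant-sum games of size at most $L$, FP may take $2^{\Omega(L^{3/2})}$ rounds before an equilibrium action is played. This holds even if best responses are unique in all of these rounds except the first.*

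We nest $k$ rings of constant length inside one long ring. During the $N$th lap of the long ring, each small ring runs the next one at least $N$ times, so the lap takes at least $N^k$ rounds. Meanwhile the ratio of time to height stays below $2^{O(k)}N$. A guard with a payoff of $O(k^2)$ bits is then not played for $2^{k^2}$ laps. We begin by showing how a ring can carry out a program.

**Laps.** Consider a ring of length $r\ge5$ and scale $\kappa$, and a list
$$c_1,\ \Gamma_1,\ c_2,\ \Gamma_2,\ \dots,\ \Gamma_{r-1},\ c_r .$$
Each *corner* $\Gamma_i$ is a sublist of one of three types. For each type we define a *visit*, which acts on the variables outside the ring, and its *gain*.

- An *empty* corner has a visit that does nothing and has gain $0$.
- An *ordinary* corner consists of the forms $\frac12(c_i+c_{i+1})+\varphi$, where $\varphi$ runs through a list $\Phi$ of forms not involving the ring. A visit consists of $\tau$ rounds of ordered play of $\Phi$ alone, with heights $m(0),\dots,m(\tau)$, such that
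$$\tau\in2\mathbb Z,\quad 2m(0)\in\rho\mathbb Z,\quad \rho\tau=2m(0)+2m(\tau),\quad \rho u<2m(0)+2m(u)\ \text{ for }0\le u<\tau.\tag{1}$$
These conditions imply $m(0)\ge0$. The gain is $m(\tau)-m(0)$, which lies in $\rho\mathbb Z$.
- A *wide* corner $W(\varphi)$ consists of the single form $\frac59(c_i+c_{i+1})+\frac{25}9\rho\varphi$, where $\varphi$ does not involve the ring. A visit *at height $h$* requires $\varphi\in\mathbb Z$ and $\kappa^2h\in25\mathbb Z$. It adds $(h+25\rho\varphi)D\varphi$ to the state in $\frac9{25}(\kappa^2h+25\varphi)$ equal steps, and has gain $0$.

The *payload* of a corner form is its part not involving the ring. The ring is *ready at height $M>0$* if its variables lie in $\rho\mathbb Z$, $c_1=c_r=M$, and all others are at most $0$.

Given gains $\gamma_i$, the *bare lap* is the following sequence, which need not consist of best responses. Play $c_r$ once. For $i=1,\dots,r-1$, play $c_i$ until $c_{i+1}=c_i+\gamma_i$. Then play $c_r$ until $c_1=c_r$.

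**Lemma 2.** *Let the ring be ready at height $M$. Suppose that the corners can be visited in succession with gains $\gamma_i$, corner $i$ at height $M_i=M+\rho+\sum_{l<i}\gamma_l$. Suppose that throughout these visits all payloads are below $M/20$, and that wide corners have payload above $-M/20$ and $M_i\le2M$.*

*Then ordered play performs a* lap *that carries out these visits and leaves the ring in the same state as the bare lap, ready at height $M_r$. The lap is at most as long as the bare lap, and equally long if no corner is wide. It ends with at least $M/(2\rho)$ rounds at constant height.*

*Proof.* After its first round, the bare lap plays $c_i$ at value $M_i$. By induction, when this stretch begins, $c_{i-1}\le M_i$ and all ring variables other than $c_{i-1},c_i$ are at most $0$. The stretch therefore lasts at least $M_i/\rho$ rounds and leaves $c_{i-1}\le0$. Hence the bare lap ends in a ready state.

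Replace the last $e_i$ plays of $c_i$ and the first $e_i$ plays of $c_{i+1}$ by the plays of $\Gamma_i$ that make up the visit. Here $e_i=0$, $\tau/2$, or $(\kappa^2M_i+25\varphi)/5$, according to the type of the corner. In each case $e_i$ is an integer with $0\le\rho e_i<M/2$, so the replaced parts are disjoint. The total effect on the ring is unchanged, and only wide corners change the length, which they reduce. It remains to check that the resulting sequence is ordered play.

An ordinary visit begins with $c_i=M_i$ and $c_{i+1}=M_i-2m(0)$. After $u$ rounds, the best form of $\Gamma_i$ exceeds $c_i$ by $m(u)-m(0)+\rho u/2\ge0$. It exceeds $c_{i+1}$ by $m(u)+m(0)-\rho u/2$, which by (1) is positive for $u<\tau$ and zero for $u=\tau$. During a wide visit the corner form equals $M_i$, while $c_i$ falls from $M_i$ and $c_{i+1}$ reaches $M_i$ exactly at the end.

While $c_i$ is played between visits, $c_{i-1}$ and the forms of $\Gamma_{i-1}$ fall from values at most $M_i$. They precede $c_i$ in the list, except that for $i=1$ we have $c_r<M_1$. The forms of $\Gamma_i$ and $c_{i+1}$ rise, and are below $M_i$ until the stretch ends. In the first round, $c_r$ wins its tie with $c_1$.

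In all these situations, every ring variable not mentioned is below $M/2$, and every corner not mentioned involves such a variable. If $h\ge M$ is the value of the form being played, the forms of such a corner are below $\frac59(h+M/2)+M/20<h$. □

**Instructions.** The *shear* $S_\chi$ adds $\chi\,D\chi$ to the state. If $\kappa\chi\in\mathbb Z$, it is carried out by the ordinary corner with payloads $\pm\chi/(2\kappa)$. Indeed, (1) holds with $\tau=2\kappa|\chi|$, and the gain is $0$.

For forms with $\langle\varphi,\psi\rangle=0$, the *instruction* $[\varphi,\psi]$ adds $\varphi\,D\psi+\psi\,D\varphi$ to the state.

**Lemma 3.** *If $\kappa\varphi,\kappa\psi\in\mathbb Z$, then $[\varphi,\psi]$ is carried out by a fixed sequence of 23 shears, using a private pair $(v,v^*)$ that is zero before and after. The forms sheared are $\varphi+\psi+v$, $\varphi+v$, $\psi+v$, and $v^*$. Every intermediate state differs from the initial one by a combination of $D\varphi,D\psi,Dv,Dv^*$ with coefficients $O(|\varphi|+|\psi|)$.*

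*Proof.* Apply $S_{\varphi+\psi+v}$, $S_{\varphi+v}^{-1}$, and $S_{\psi+v}^{-1}$. None of them changes $\varphi$, $\psi$, or $v=0$, so together they add
$$(\varphi+\psi)(D\varphi+D\psi+Dv)-\varphi(D\varphi+Dv)-\psi(D\psi+Dv)=\varphi D\psi+\psi D\varphi.$$
For $\chi\in\{\varphi+v,\psi+v\}$, the shears $S_\chi$ and $S_{v^*}$ move the state within a plane on which $(\chi,v^*)$ are coordinates. They act there by $\left(\begin{smallmatrix}1&0\\-1&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, whose product has order six. Thus $S_\chi^{-1}$ is a product of 11 shears. All values sheared are fixed integer combinations of $\varphi$ and $\psi$, which gives the remaining claims. □

**The inner levels.** From now on let $r=200$ and $p=r-2$. Let $C$ be a sufficiently large constant multiple of $10p$. For $k\ge2$, set
$$K=C^k,\qquad E=K^2+k+1 .$$
Introduce pairs $(R_j,R_j^*)$ for $1\le j\le k+1$, and let $R_0=1$. The *registers* $R_j$ *hold $N$* if $R_j=N(N+1)\cdots(N+j-1)$ for all $j$. Define the forms
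$$Q_j=R_j+(E-j)R_{j-1},\qquad a_j=C^jQ_j,\qquad \mu_j=(2p)^{j-1}R_{j-1},$$
$$\alpha_j=a_j-(2p)^{j-1}R_j,\quad \beta_j=a_j+(2p)^{j-1}R_j,\quad \sigma_j=2pa_j+1,\quad T_j=2r^2pC^jQ_{j+1},$$
the last four for $j\le k$. If the registers hold $N\ge1$, then $Q_j=(N-1+E)R_{j-1}$. Writing $\nu_j=N+j-1$, we have
$$\alpha_j=a_j-\nu_j\mu_j,\quad \beta_j=a_j+\nu_j\mu_j,\quad \mu_{j+1}=2p\nu_j\mu_j,\quad T_j=2r^2p\nu_ja_j,\quad \alpha_j\ge a_j/2>2K^2\mu_j.\tag{2}$$

Level $j\le k$ has a ring $c_{j,1},\dots,c_{j,r}$ of scale $1$ and a pair $(o_j,o_j^*)$. The ring is *at rest* if $c_{j,2}=r/2$ and its other variables are zero. A pair is at rest if it is zero. The form $w_j=\sum_i i\,c_{j,i}-r$ vanishes at rest, and
$$Dw_j=d:=(p,-2,\dots,-2,p).$$
Adding a multiple of $d$ to the ring does not change $w_j$.

We define lists $F_j$ recursively. The list $F_1$ consists of ring 1 with empty corners. A *call* of level $j$ from a ring of scale $\kappa\in\{1,K\}$ is the sequence of $69+1+70$ corners in Table 1. For $j\ge2$, the list $F_j$ consists of ring $j$ with a call of level $j-1$, placed so that step 4 is corner $100$. Its other corners are empty. No form of $F_j$ involves a starred register.

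| Step | Operation | Ring $j$ minus its rest state | $(o_j,o_j^*)$ | Added to starred registers |
|---|---|---|---|---|
| 1 | $[\alpha_j,w_j]$ | $\alpha_jd$ | $(0,0)$ | |
| 2 | $[1,\ c_{j,r}+c_{j,1}-\sigma_j]$ | $\alpha_jd+Dc_{j,r}+Dc_{j,1}$ | $(0,0)$ | $-D\sigma_j$ |
| 3 | $[\eta-\kappa\sigma_j,\ o_j^*]$ | unchanged | $(\eta-\kappa\sigma_j,0)$ | |
| 4 | payloads $F_j+o_j/(2\kappa)$ | $\beta_jd$ | $(\eta-\kappa\sigma_j,-\eta)$ | effect of nested calls |
| 5 | $S_{o_j^*}$ | $\beta_jd$ | $(-\kappa\sigma_j,-\eta)$ | |
| 6 | $[\kappa\sigma_j,o_j^*]$ | $\beta_jd$ | $(0,-\eta)$ | $-\kappa\eta D\sigma_j$ |
| 7 | $[-\eta,o_j]$ | $\beta_jd$ | $(0,0)$ | |
| 8 | $[-\beta_j,w_j]$ | $0$ | $(0,0)$ | |

**Table 1.** A call of level $j$ and the state after each step, where $\eta=(T_j-2)/(2\kappa)$.

**Lemma 4.** *Let the registers hold $N\ge1$. Let rings $1,\dots,j$ and all pairs used by a call of level $j$, other than the register pairs, be at rest. Then the corners of the call can be visited as in Table 1. Step 4 lasts $T_j-2$ rounds and has gain $\mu_{j+1}-1$. The only net effect is to add $-\frac12T_iD\sigma_i$ for each call of a level $i\le j$ that is made, including the call itself.*

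*Proof.* We use induction on $j$. First consider ordered play of $F_j$ when ring $j$ starts at its rest state plus $\alpha_jd$. The ring is then ready at height $p\alpha_j\ge a_j$.

We check the payload condition of Lemma 2, which is vacuous for $j=1$. For $i<j$, all of $\alpha_i,\beta_i,\sigma_i,T_i$ are $O(a_j/C)$, with a constant independent of $C$. Outside step 4 of the call of level $j-1$, Lemma 3 gives the same bound for ring $j-1$, its pair, and the private pairs of that call, while everything below is at rest. During step 4, the forms of $F_{j-1}$ are at most $p\beta_{j-1}$. They include the variables of ring $j-1$, whose sum is fixed, so these variables are $O(\beta_{j-1})$ in absolute value. All payloads are thus at most $O(a_j/C)$, and hence below $a_j/20$ for large $C$.

By Lemma 2, $F_j$ performs lap after lap, each raising the height by $\mu_j$. We compute their lengths from the bare laps, omitting the index $j$. Number the maximal stretches of equal plays $0,1,2,\dots$, where stretch 0 is the first play of $c_r$. Let stretch $i$ have length $\ell_i$ and be played at value $h_i$. Then
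$$h_0=p\alpha,\qquad h_1=\dots=h_{100}=p\alpha+1,\qquad h_{101}=\dots=h_r=p\alpha+\mu,\qquad h_{i+r}=h_i+\mu.$$
For $1\le i\le p$ we have $\ell_i=h_{i+1}+2\alpha$, except that $\ell_1$ is smaller by $r/2$ and $\ell_p$ is larger by $1$. Hence $\ell_1+\dots+\ell_p=pr\alpha+p\mu/2$. The variable played in stretch $i-1$ loses $\ell_i$ and gains $\ell_{i+p}$ before it is played again, so $\ell_{i+p}=\ell_i+\mu$ for $i\ge1$.

The first $2p\nu$ laps consist of stretches $0,\dots,2rp\nu$, without the last round of the last stretch. Their length is
$$2r\nu\Bigl(pr\alpha+\frac{p\mu}2\Bigr)+p\mu\binom{2r\nu}2=2r^2p\nu(\alpha+\nu\mu)=T.$$
Shifting the index by $2rp\nu$ raises each $h_i$ by $2p\nu\mu$ and each $\ell_i$, $i\ge1$, by $2r\nu\mu$. The variables $c_2,\dots,c_{r-1}$ have therefore fallen by $4\nu\mu$, and the ring ends at its rest state plus $\beta d$.

Now consider the call of level $j$. Steps 1–3 put the ring in the state reached after the first two rounds of the play just described. In the remaining $\tau=T-2$ rounds, the height of $F_j$ rises from $p\alpha+1$ to $p\beta$. The difference of these numbers is $\mu_{j+1}-1$, and their sum is $\sigma$. Consequently
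$$2m(0)+2m(\tau)=2\sigma+2(\eta-\kappa\sigma)/\kappa=\rho\tau .$$
Also, $\tau$ is even and $2m(0)=\rho\tau/2-(\mu_{j+1}-1)\in\rho\mathbb Z$.

The last condition of (1) now reads $\rho(\tau-u)>2(m(\tau)-m(u))$. This is clear if the height no longer rises after time $u$. If it still rises in $q\ge1$ laps, then $m(\tau)-m(u)\le q\mu$, while $\tau-u\ge q\alpha$ by the last statement of Lemma 2. The inequality follows from (2).

The other rows of Table 1 follow directly from the definitions, and all their arguments lie in $\kappa^{-1}\mathbb Z$. Finally, $1+\kappa\eta=T/2$. □

A call of level $k$ involves $(2p)^{k-j}R_k/R_j$ calls of level $j$. Its net effect is thus to add
$$-(N-1+E)\,\mu_{k+1}\,Dg,\qquad\text{where}\quad g=2r^2p^2\sum_{j=1}^k\Bigl(\frac{C^2}{2p}\Bigr)^jQ_j .\tag{3}$$
This changes only the starred registers. We must undo it before the registers are updated, and we use wide corners to do so.

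**The outer level.** Let $\Lambda=K^\lambda$ and $M_0=K^{\lambda'k}$, for integer constants $\lambda,\lambda'$ chosen below. Take a ring $c_1,\dots,c_{r'}$ of scale $K$ and odd length $r'=O(k)$, so that now $\rho=K^{-2}$, and a new pair $(q,q^*)$. The first and last corners are empty. The nonempty corners are, in order:

- (a) the ordinary corner with payloads $1+(1-\rho)q$ and $1+q^*$, followed by $[-1,\ q^*+(6K^2-3)(1-\rho)q]$;
- (b) the instructions $[\Lambda jR_{j-1},\ R_j^*/\Lambda]$ for $j=1,\dots,k+1$;
- (c) the wide corner $W\bigl(((k+1)M_0-K^2)/25-K^2g\bigr)$;
- (d) a call of level $k$;
- (e) the wide corner $W(Eg)$;
- (f) the instruction $\bigl[-\frac{25}2(K^4+E^2)g/K,\ g/K\bigr]$.

Call the resulting list $F$. Initially $c_1=c_{r'}=M_0$, the inner rings are at rest, and all other variables are zero.

**Lemma 5.** *Ordered play of $F$ performs infinitely many laps. Lap $N$ lasts at least $N^k$ rounds. If it begins at height $M$, then the first $N$ laps together last at most $7r'K^2NM$ rounds.*

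*Proof.* Write $R=N(N+1)\cdots(N+k-1)$ and $\mu=(2p)^kR$. We claim that before lap $N$ the outer ring is ready at the integer height
$$M=M_0+\frac{(N-1)\mu}{k+1},\tag{4}$$
the registers hold $N-1$, the starred registers are zero, and everything else is at rest. This is true for $N=1$. We follow the visits of lap $N$.

In (a), the second payload is played once and the first $6K^2-3$ times. This satisfies (1) with gain $1-\rho$, and the instruction restores $(q,q^*)$. Part (b) successively adds $jR_{j-1}$ to $R_j$, after which the registers hold $N$.

By Lemma 4, the wide corners are visited at heights $M+1$ and $M+\mu$. The integrality conditions in (c), (e), and (f) hold because $5\mid K$ and $g$ is even. Together the wide corners add $Dg$ times
$$\bigl(-K^2M-(k+1)M_0+25K^2g\bigr)+\bigl(E(M+\mu)+25\rho E^2g\bigr)=(N-1+E)\mu+25\rho(K^4+E^2)g .$$
The first term cancels (3), and (f) cancels the second. The lap raises the height by $\mu$, which gives (4) for $N+1$.

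It remains to verify the bounds required by Lemma 2. Call a quantity *minor* if its absolute value is at most $K^cR$, for a constant $c$ that may depend on $\lambda$ but not on $\lambda'$. For large $\lambda'$, minor quantities are at most $M/K$. Indeed, if $N>K^{c+1}$, then $M\ge(N-1)R\ge K^{c+1}R$. Otherwise $K^{c+1}R\le K^{c+1}(K^{c+1}+k)^k\le M_0$. In particular, $M+\mu\le2M$ and $NR\le2M$.

By Lemma 3, the following are minor throughout, including at intermediate states: $R_1,\dots,R_k$, the pair $(q,q^*)$, ring $k$, and the private pairs of the outer level other than those of steps 3, 6, and 7 of (d). The forms of $F_k$ have a minor upper bound.

The form $\eta=(T_k-2)/(2K)$ is $O(NR)$ plus a minor quantity, and hence $O(M)$. The same then holds for $(o_k,o_k^*)$ and the three remaining private pairs. These quantities enter payloads only with the factor $1/(2K)$. The payloads of the wide corners are minor, apart from the term $(k+1)M_0/(9K^2)\le M/K$.

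The starred registers are minor during (b). The visits in (c)–(f) last $K^{O(1)}M$ rounds, each changing them by $K^{O(1)}$, with exponents independent of $\lambda$ and $\lambda'$. For large $\lambda$ we thus have $|R_j^*|/\Lambda\le M$, and these terms also enter payloads with the factor $1/(2K)$.

All payloads are therefore at most $O(M/K)$, and those of wide corners are $O(M/K)$ in absolute value, with absolute implied constants. Choosing first $C$, then $\lambda$, and then $\lambda'$ large enough, Lemma 2 applies and the claim follows.

Lap $N$ lasts at least $T_k-2\ge N^k$ rounds. The outer ring has positive sum, and at the beginning of a bare stretch at most two of its variables are positive. Up to the end of lap $N$ these are at most $2M$, so the others are at least $-4M$. Each of the first $N$ laps thus lasts at most $6r'K^2M+1$ rounds. □

*Proof of Theorem 1.* Let $z_1,\dots,z_f$ be the forms of $F$, where $f=O(k)$, and let $z_a^0$ be their initial values. These values and the payoffs $A_{ab}=\langle z_a,z_b\rangle$ have a common denominator $\Delta=K^{O(1)}$. The number $M_0$ occurs in only three initial values, each time with positive sign. Hence there is a positive integer $Z=K^{O(1)}$ with $z_a^0+Z>0$ for all $a$. Add an action $0$ with
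$$A_{a0}=-A_{0a}=z_a^0+Z+\frac a{(f+1)\Delta},$$
and let both players start with it. Afterwards action $a$ has score $z_a+Z+a/((f+1)\Delta)$, and action $0$ has score at most zero. The unique best response in $A$ is thus always the choice of ordered play.

For each outer ring variable $c_i$, add a guard with payoff $\langle c_i,z_a\rangle$ against $a\ge1$ and payoff zero against action $0$. Its score is always below that of the action $c_i$. Add one more guard with payoff
$$\epsilon=\bigl(8r'K^22^{k^2}\bigr)^{-1}$$
against the actions $0$ and $c_1$, and zero otherwise. By Lemma 5, its score during lap $N\le2^{k^2}$ is at most $M$, which is below the best score. So for at least $2^{k^3}$ rounds no guard is played, and best responses after the first round are unique.

To apply Lemma 1, let $x\ge0$ and $Gx\le0$, and let $X_i$ be the coefficient of $c_i$ in $\sum_{a\ge1}x_az_a$. The first guards give $X_{i-1}\le X_{i+1}$ for all $i$. As $r'$ is odd, all $X_i$ are equal. The last guard gives $x_0=0$ and $X_1=0$, because the first corner is empty. Every $z_a$ has nonnegative coefficients on the outer ring, not all zero, so $x=0$. Hence only guards are equilibrium actions.

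Finally we bound the size. The game has $O(k)$ actions. The $O(1)$ entries involving $M_0$ or $\epsilon$ have $O(k^2)$ bits, and all others have $O(k)$ bits. Only $O(k)$ entries have more than constant size, for the following reasons.

- Payoffs within $F_k$ do not depend on the coefficients of registers, since no starred register occurs in $F_k$. Apart from registers, each form consists of $O(1)$ terms with coefficients from a fixed finite set, and of inherited summands $\frac12(c_{j,100}+c_{j,101}+o_{j-1})$. The inherited summands have payoff zero against each other, and the common summand added by the outer level contributes nothing. These payoffs thus have constant size.
- Action $0$ and the $O(1)$ forms in (a) and (c)–(f), other than those of step 4, account for $O(k)$ entries.
- Each form in (b) involves at most two ring variables, a private pair, $R_{j-1}$, and $R_j^*$, and each register occurs in $O(1)$ forms. Each outer ring variable occurs in $O(1)$ forms, except for the two adjacent to step 4. So the forms in (b), the actions $c_i$, and the guards account for $O(k)$ nonzero entries.

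The size is therefore $O(k^2)$, and we may take $k=\Theta(\sqrt L)$. □

The exponent in Theorem 1 is optimal, no matter how ties are broken.

**Theorem 2.** *Every learning sequence of a symmetric constant-sum game with $n$ actions and size $L$ has delay at most $2^{O(nL)}\le2^{O(L^{3/2})}$. If the payoffs are integers bounded by a constant, the delay is at most $2^{O(n^2\log n)}$.*

*Proof.* Let $a=\max|p_{ij}|$ and $g=\max Py+\max Px$, and fix a positive integer $q$. Following [13, 14], we claim that $g$ increases by at most $4adq^{d-1}$ in any $q^d$ consecutive rounds that use at most $d$ actions, counting the two players separately. For $d=1$ this is vacuous.

For $d>1$, divide the rounds into $q$ blocks of length $\ell=q^{d-1}$. Suppose some block uses $d$ actions, and take the last such block. Let $\bar x,\bar y$ be the empirical strategies from the start of the first block to the end of this one. Over that period, $\bar x^{\mathsf T}Py+\bar y^{\mathsf T}Px$ has net change zero by skew-symmetry. At the start it is at most $g$. At the end it is at least $g-4a\ell$, because every action used was a best response within the last $\ell$ rounds. So $g$ increases by at most $4a\ell$ in that period. The induction hypothesis applies to each later block, and to every block if none uses $d$ actions. The claim follows.

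We may assume that there are non-equilibrium actions. Let $\delta>0$ be the minimum of $\max Ps$ over strategies $s$ supported on them. If the delay is at least $t$, then $g\ge\delta t$ after $t$ rounds. Taking $d=2n$ and $q=\lfloor8an/\delta\rfloor+1$ shows that the delay is less than $q^{2n}$.

The number $\delta$ is the optimum of a linear program. By Cramer's rule it equals, up to sign, a nonzero minor of $P$ divided by a minor of $\left(\begin{smallmatrix}P&-\mathbf 1\\\mathbf 1^{\mathsf T}&0\end{smallmatrix}\right)$. In absolute value, the former is at least the reciprocal of the product of all denominators, and so at least $2^{-L}$. The latter is at most $n\prod_{i,j}(1+|p_{ij}|)\le n2^L$. Thus $q=2^{O(L)}$. For bounded integer payoffs, $1/\delta\le(n+1)!\,a^{n+1}$, and $q=2^{O(n\log n)}$. □

### 4.2 Win-Lose-Tie Games

The second bound of Theorem 2 is attained with three payoff values.

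**Theorem 3.** *In symmetric constant-sum win-lose-tie games with $n$ actions, FP may take $2^{\Omega(n^2\log n)}$ rounds before an equilibrium action is played.*

Alon and Vũ [3] proved that there are invertible $k\times k$ matrices with entries in $\{0,1\}$ whose inverse has an entry of absolute value $\xi=k^{(1/2+o(1))k}$. After changing the signs of some columns, such a matrix maps a vector $v\ge0$ with $\|v\|_1\ge\xi$ to a unit vector, say the $l$th. Let $H$ consist of its $k$ rows and the negatives of all its rows but the $l$th. If $Hy\le0$, then $y$ is a nonpositive multiple of $v$. With $w=v/\|v\|_1$, we therefore have
$$y\ge0,\ Hy\le0\ \Longrightarrow\ y=0,\qquad\text{and}\qquad Hw\le\xi^{-1}\mathbf 1.\tag{5}$$

*Proof of Theorem 3.* Take pairs $(s_j,b_j)$, where $b_j=s_j^*$, for $1\le j\le k$. Let $B_j=\sum_{i>j}b_i$, and let $A_k$ be the game given by the forms
$$\mathsf E_j=B_j+b_j,\quad \mathsf N_j=B_j+s_j,\quad \mathsf W_j=B_j-b_j,\quad \mathsf S_j=B_j-s_j,\quad \mathsf W'_j=\mathsf W_j+s_{j-1},$$
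the last only for $j\ge2$. Each form contains at most one variable $s_i$, and if it does, it contains $b_l$ only for $l>i$. Every payoff thus has at most one nonzero term, and $A_k$ is a win-lose-tie game. We start from the zero state, so that values and scores coincide.

Let $\omega=\lfloor\xi/(2\cdot32^k)\rfloor$ and $\lambda_j=32^j\omega$, where $k$ is large. We claim that $A_j$ has a learning sequence, the same for both players, that is divided into laps with the following properties.

- At the end of each lap, $b_j$ equals the height $h$, all other variables are zero, and at most $\lambda_jh$ rounds have been played.
- The first of these heights is $1$, each later one is at most twice its predecessor, and the last is at least $\omega^j$.

Suppose height $m<\omega^j$ has been reached. If $j=1$ or $m<\lambda_{j-1}$, the next lap is *plain*, and we put $f=1$ and $T=0$. Otherwise let $f$ be the largest end-of-lap height for $A_{j-1}$ that is at most $m/\lambda_{j-1}$, and let $T$ be the number of rounds up to the end of that lap. Since $m/\lambda_{j-1}<\omega^{j-1}$, that lap is not the last. As the height rises by at most one per round, we obtain
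$$f\le T\le\lambda_{j-1}f\le m<2\lambda_{j-1}f .$$
With $h=m+f$, the lap proceeds as in Table 2.

| Phase | Actions | Rounds | $(s_j,b_j)$ afterwards |
|---|---|---|---|
| 1 | $\mathsf E_j$, then the first $T$ rounds for $A_{j-1}$ | $(h-T)+T$ | $(h,m)$ |
| 2 | $\mathsf N_j$ | $m+h$ | $(h,-h)$ |
| 3 | $\mathsf W'_j$ for $f$ rounds unless the lap is plain, then $\mathsf W_j$ | $2h$ | $(-h,-h)$ |
| 4 | $\mathsf S_j$ | $2h$ | $(-h,h)$ |
| 5 | $\mathsf E_j$ | $h$ | $(0,h)$ |

**Table 2.** A lap of $A_j$ starting from $(s_j,b_j)=(0,m)$.

The forms of $A_{j-1}$ appear in $A_j$ with the common summand $b_j$. Whenever $\mathsf E_j$ is chosen in phase 1, we have $0\le s_j\le m$ and the lower variables are zero, so it is a best response. When $u$ rounds of the sequence for $A_{j-1}$ remain, its height $h'$ is at least $\max(0,f-u)$. The action chosen has score $m+h'\ge h-u=s_j$. Since also $s_{j-1}\le h'$, it is a best response in $A_j$.

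In phases 2–5, the action played has score $h$, while $|s_j|,|b_j|\le h$ and $s_{j-1}=0$. The lower levels have scores at most $b_j+b_{j-1}\le h$, since $b_{j-1}\le f$ and phase 3 returns $b_{j-1}$ to zero. All plays are thus best responses.

The lap lasts at most $8h$ rounds. In both cases $8h\le\lambda_jf$, and the claim follows by induction.

Now replace $\mathsf N_k$ by $8k$ *spare* and $k$ *regular* copies. In each of the first $4k$ laps, divide phase 2 between two unused spare copies, each played at most $h$ times. In later laps use the regular copies. If $y$ counts their plays so far, choose a copy $i$ with $y_i\le\|y\|_1w_i$. Then always $y_i\le\|y\|_1w_i+1$, so $y$ is within $\ell_1$-distance $2k$ of $\|y\|_1w$. Whenever $y$ changes, the height $h$ is at least $4k$ and $\|y\|_1\le\lambda_kh\le\xi h/2$. By (5), every component of $Hy$ is at most $h/2+2k\le h$.

Let $x_{\mathsf N}$, $x_{\mathsf W}$, $x_{\mathsf S}$, and $x_{\mathsf E}$ be the total counts of, respectively, the copies of $\mathsf N_k$, the actions $\mathsf W_k$ and $\mathsf W_k'$, the action $\mathsf S_k$, and all other actions. Add guards whose scores are the count of each spare copy, the components of $Hy$, and
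$$x_{\mathsf S}-x_{\mathsf N},\qquad x_{\mathsf W}-x_{\mathsf N},\qquad x_{\mathsf E}-x_{\mathsf W}.$$
The first and third of these differences equal $b_k$ and $s_k$. The second equals $m$ in phase 1, is at most $h$ afterwards, and ends the lap at $h$. So no guard ever exceeds the height, and we still have a learning sequence.

If $x\ge0$ and $Gx\le0$, then the guards for the spare copies and (5) give $x_{\mathsf N}=0$. The three differences then give $x=0$. By Lemma 1 no equilibrium action is played, and the delay is at least $\omega^k=k^{(1/2+o(1))k^2}$. The game has payoffs in $\{-1,0,1\}$ and $24k$ actions. For general $n$, take $k=\lfloor n/24\rfloor$ and add guards with zero payoffs. □

### 4.3 Games with Constant Payoffs and Arbitrary Tie-Breaking

Theorem 3 concerns a worst-case learning sequence, and this cannot be avoided. By a theorem of Tucker [15], every skew-symmetric $P$ has an equilibrium strategy $s$ with $s-Ps>0$. If $j$ is not an equilibrium action, then $(Ps)_j<0$, so $p_{ij}>0$ for some $i$ in the support of $s$. In a win-lose-tie game this means $p_{ij}=1$, and the equilibrium action $i$ is a best response to $j$. From every initial profile, some learning sequence therefore plays an equilibrium action by round two.

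Allowing the payoffs $\pm2$ removes the dependence on both the ties and the initial profile.

**Theorem 4.** *There are symmetric constant-sum games with $n$ actions, $\Omega(n)$ of them non-equilibrium actions, and payoffs in $\{-2,\dots,2\}$, in which every learning sequence that starts with two non-equilibrium actions has delay $2^{\Omega(n\log n)}$.*

*Proof.* With $H$ as in (5), form the Gale–Kuhn–Tucker symmetrization [8]
$$B=\begin{pmatrix}0&-H^{\mathsf T}&\mathbf 1\\H&0&-\mathbf 1\\-\mathbf 1^{\mathsf T}&\mathbf 1^{\mathsf T}&0\end{pmatrix},$$
and write vectors accordingly as $x=(x',x'',x_*)$. Let $A=2B$, and let the guards have scores $Bx$ and $x_*$. If $x\ge0$ and $Gx\le0$, we successively obtain $x_*=0$, then $x'=0$ by (5), and then $x''=0$. By Lemma 1, the non-equilibrium actions are exactly the $3k$ actions of $A$.

Suppose the opponent has used only these actions, with counts $x$ satisfying $1\le\|x\|_1<\xi$. Let $h=\max Bx$. Averaging the first $k$ rows of $B$ with weights $w$ gives
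$$h\ge x_*-\|x''\|_1/\xi>x_*-1,$$
so $x_*\le h$ by integrality. The best guard thus has score $h$, which is positive because $x\neq0$. The best action of $A$ has score $2h$. No guard is a best response, and by induction the delay is at least $\xi$.

The game has $6k+1$ actions, and other values of $n$ are handled as before. □

## 5 Conclusion

The worst-case time before fictitious play tries an equilibrium action is $2^{\Theta(L^{3/2})}$ in symmetric constant-sum games of size $L$, and $2^{\Theta(n^2\log n)}$ in symmetric win-lose-tie games with $n$ actions. Both bounds are superexponential in the size of the game. The first needs no ties, whereas the second cannot hold without them.

For constant payoffs and arbitrary tie-breaking, a gap remains between the exponent $n\log n$ of Theorem 4 and the exponent $n^2\log n$ of Theorem 2. Our results also leave unchanged the bounds of [5] for games solvable by iterated strict dominance, for $2\times n$ games, and for games with identical interests.

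## References

1. J. Abernethy, K. A. Lai, and A. Wibisono. Fast convergence of fictitious play for diagonal payoff matrices. In *Proc. of SODA*, pages 1387–1404, 2021.
2. J. Abernethy, J. Lazarsfeld, and A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.
3. N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79:133–160, 1997.
4. I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.
5. F. Brandt, F. Fischer, and P. Harrenstein. On the rate of convergence of fictitious play. In *Proc. of 3rd SAGT*, 2010.
6. G. W. Brown. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, pages 374–376. Wiley, 1951.
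7. C. Daskalakis and Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. In *Proc. of 55th FOCS*, pages 11–20, 2014.
8. D. Gale, H. W. Kuhn, and A. W. Tucker. On symmetric games. In *Contributions to the Theory of Games*, volume 1. Princeton University Press, 1950.
9. K. A. Hansen, R. Ibsen-Jensen, V. V. Podolskii, and E. Tsigaridas. Patience of matrix games. arXiv:1206.1751, 2012.
10. J. Lazarsfeld, G. Piliouras, R. Sim, and A. Wibisono. Fast and furious symmetric learning in zero-sum games: Gradient descent as fictitious play. arXiv:2506.13086, 2025.
11. G. Ostrovski and S. van Strien. Piecewise linear Hamiltonian flows associated to zero-sum games: Transition combinatorics and questions on ergodicity. *Regular and Chaotic Dynamics*, 16, 2011.
12. I. Panageas, N. Patris, S. Skoulakis, and V. Cevher. Exponential lower bounds for fictitious play in potential games. arXiv:2310.02387, 2023.
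13. J. Robinson. An iterative method of solving a game. *Annals of Mathematics*, 54(2):296–301, 1951.
14. H. N. Shapiro. Note on a computation method in the theory of games. *Communications on Pure and Applied Mathematics*, 11(4):587–593, 1958.
15. A. W. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.
16. Y. Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902, 2025.
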